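\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\DeclareMathOperator{\sgn}{sgn}

\title{Finding all fixed points of low-rank recurrent neural networks\\
by sliding to the nearest threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed points are a standard entry point for understanding what a recurrent
neural network (RNN) computes. Pals et al.\ showed that all fixed points of a
piecewise-linear RNN with $N$ units and fixed rank $R$ can be found by solving
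$\mathcal{O}(N^R)$ linear systems of $R$ equations. Their proof counts linear
regions using the theory of hyperplane arrangements, constructs the regions by a
second argument, and treats degenerate networks separately. Here, we replace
these three steps by one elementary recursion. If a state is moved along a fixed
line to the nearest threshold, its signs can be recovered from the signs at the
endpoint and the direction of the move. This lists the activation patterns and
bounds their number at the same time. The proof uses only basic linear algebra
and is the same for degenerate and generic networks.
\end{abstract}

\section{Introduction}

Much of the analysis of trained RNNs begins by locating their fixed points
\cite{sussillo}. Two modelling choices make this easier. With piecewise-linear
activations, the fixed point equation is linear once we know which thresholds
are exceeded \cite{durstewitz,brenner}. With low-rank connectivity, it has only
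a few unknowns \cite{mastrogiuseppe}. Pals et al.\ \cite[Proposition~1]{pals}
showed that the two together reduce the cost of an exhaustive search from
exponential to polynomial in the number of units.

The work lies in finding the activation patterns that actually occur. The proof
in \cite{pals} bounds their number through intersection posets, Zaslavsky's
theorem \cite{zaslavsky} and two lemmas on families of parallel hyperplanes. It
then generates patterns from the vertices of the arrangement, with additional
cases for multiple thresholds, concurrent hyperplanes and parallel hyperplanes.
Such cases matter in practice: for the clipped activation used in \cite{pals},
every unit has a threshold hyperplane through the origin.

Here, we give a proof with a single lemma, which expresses the sign vectors on an
affine space through those on at most $ND$ spaces of one dimension less, where
$D$ is the number of thresholds per unit. Applying the lemma $R$ times gives both
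the algorithm and its cost. We first state the result and relate the argument to
earlier work, and then run it on a degenerate example. Supplement~\ref{A:proof}
contains the complete proof, which relies on no cited result.

\section{Theory and methods}

\subsection{Piecewise-linear low-rank RNNs}

We study the noise-free dynamics
\begin{equation}\label{eq:rnn}
\tau\frac{d\x}{dt}=-\x+\bJ\phi(\x),\qquad
\phi(\x)_i=\sum_{d=1}^D b_i^{(d)}\max\bigl(x_i-h_i^{(d)},0\bigr),
\end{equation}
where $\x\in\R^N$, $\tau>0$, and $\bJ=\bM\bN^{\mathsf T}$ has rank $R\ge1$, with
$\bM,\bN\in\R^{N\times R}$. The weights, slopes and thresholds are otherwise
arbitrary.

\subsection{Finding fixed points by sliding to the nearest threshold}

A network may have infinitely many fixed points, for instance along a line
attractor. By \emph{finding} them we therefore mean returning a finite list of
sets whose union is exactly the set of fixed points. Each set is the solution
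space of a linear system, restricted by explicit linear inequalities. For a
nonsingular system, this is one candidate point and a consistency check.

\begin{proposition}[Pals et al.\ \cite{pals}]\label{prop}
Let $R$ and $D$ be fixed. All fixed points of Eq.~\ref{eq:rnn} can be found by
solving $\mathcal{O}(N^R)$ linear systems of $R$ equations.
\end{proposition}

\noindent\textit{Proof.} Given in Supplement~\ref{A:proof}.

\medskip
\noindent\textit{Sketch.} Fixed points lie in the $R$-dimensional column space
of $\bM$. For a state in this space, record whether it is below, at or above each
of the $ND$ thresholds. Fix any direction, and move the state forwards or
backwards along it to the nearest threshold hyperplane. No sign is reversed by
this move. A sign may become zero, but then the direction of the move tells us
what it was. Thus the original signs are determined by the hyperplane reached,
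the signs at the endpoint, and whether we moved forwards, backwards or not at
all. Each dimension costs a factor of at most $3ND$, so we can list all sign
vectors, and there are at most $(3ND)^R$. Each gives one linear system.

\medskip
The search takes $\mathcal{O}(N^{R+1})$ operations in total. When duplicates are
skipped, it also meets the explicit bound $\sum_{r=0}^R D^r\binom Nr$ of
\cite{pals} on the number of patterns examined (Supplement~\ref{A:constant}).

\subsection{Relationship to cell enumeration and conformal sums}

Proposition~\ref{prop} can also be derived from algorithms that list the cells of
a hyperplane arrangement, whose correctness and cost must then be proved. These
include the recursive sweep of Bieri and Nef \cite{bieri} and the construction of
Edelsbrunner, O'Rourke and Seidel \cite{eos}, which rests on the zone theorem.
Reverse search \cite{avis} and insertion of one hyperplane at a time \cite{rada}
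are easy to describe, but need a linear programming routine and a separate bound
on the number of cells. Reading cells off the vertices is simple in general
position. Otherwise it needs a further device, such as symbolic perturbation
\cite{sos} or the recursion of Ezra et al.\ \cite{ezra} on an auxiliary slice near
each vertex. Restriction to the hyperplanes themselves, which we use, is also a
familiar idea; see \cite{brandenburg} for its use in producing sample points of
cells.

The closest antecedent of our key step is the proof of Rockafellar's theorem on
conformal sums \cite{rockafellar}; see M\"uller and Regensburger
\cite[Lemma~2]{mueller}. There, as in the ratio test of the simplex method, one
subtracts a multiple of a vector until a coordinate first vanishes. Filling the
zeros of one sign vector from another is the composition operation of oriented
matroids \cite{om}. Neither ingredient is new. Our contribution is to combine
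them, with one arbitrary direction per subspace, into an exact recursion that
proves the whole proposition. It needs no region-counting theorem, feasibility
test or perturbation of the network, and it computes no sample points inside
regions.

\section{Results}

\subsection{The recursion recovers all regions of a degenerate network}

Take three ReLU units with rank $R=2$, rows $(1,0),(0,1),(1,1)$ of $\bM$, and
thresholds $1,1,2$. The three threshold lines meet at $(1,1)$, where the sign
vector is $000$. Choose the direction $(1,0)$. It changes the three units with
signs ${+}0{+}$, so only lines 1 and 3 need to be examined. One step of the
recursion gives $000$, $0{+}{+}$, $0{-}{-}$ on line 1, and $000$, ${+}{-}0$,
${-}{+}0$ on line 3. The last step keeps these vectors and also fills their
zeros in two ways:
\begin{center}
\begin{tabular}{lccccc}
\toprule
on line 1 or 3 & $000$ & $0{+}{+}$ & $0{-}{-}$ & ${+}{-}0$ & ${-}{+}0$\\
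filled from ${+}0{+}$ & ${+}0{+}$ & ${+}{+}{+}$ & ${+}{-}{-}$ & ${+}{-}{+}$ & ${-}{+}{+}$\\
filled from ${-}0{-}$ & ${-}0{-}$ & ${-}{+}{+}$ & ${-}{-}{-}$ & ${+}{-}{-}$ & ${-}{+}{-}$\\
\bottomrule
\end{tabular}
\end{center}
The 13 distinct entries are the vertex, the six rays and the six regions.

At a degenerate vertex, the rule written in the proof in \cite{pals} varies $R$
of the incident units and sets the remaining ones to active. Read literally, it
never produces ${-}{-}{-}$ in this example, although that region contains the
fixed point $\x=\mathbf 0$. The present proof also closes this gap.

\section{Discussion}

We proved the fixed point bound of \cite{pals} from one identity between sets of
sign vectors. Degeneracy causes no difficulty because zero is kept as a sign:
however many thresholds are reached at once, the direction of the move restores
all of their signs.

Our aim was a short proof, and we do not claim a faster method for enumerating
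cells. The recursion can generate the same sign vector several times. It also
assumes exact arithmetic, so a floating-point implementation would need care in
deciding which entries are zero.

\appendix
\section{Supplemental material: proof of Proposition~\ref{prop}}\label{A:proof}

\subsection{Problem definition}

Since $\bJ$ has rank $R$, so does $\bM$. The solutions of
$\x=\bM\bN^{\mathsf T}\phi(\x)$ are therefore exactly the points $\x=\bM\z$ with
$\z=\bN^{\mathsf T}\phi(\bM\z)$. As in \cite{brenner,pals}, we give each
threshold its own index. Number the pairs $(i,d)$ by $j\in[n]=\{1,\dots,n\}$,
where $n=ND$. For $j=(i,d)$, let $\m_j$ be row $i$ of $\bM$, let $\bc_j$ be
$b_i^{(d)}$ times row $i$ of $\bN$, and put $a_j(\z)=\m_j\cdot\z-h_i^{(d)}$. The
vectors $\m_j$ span $\R^R$, and the equation to be solved is
\begin{equation}\label{eq:fp}
\z=\sum_{j=1}^n\bc_j\max\bigl(a_j(\z),0\bigr),\qquad \z\in\R^R.
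\end{equation}

\subsection{Preliminaries: Sign vectors}

The \emph{sign vector} of $\z$ is $\sgn\ba(\z)\in\{-,0,+\}^n$, where
$\ba=(a_1,\dots,a_n)$. For sign vectors $\sigma$ and $\rho$, let
$\sigma\circ\rho$ be $\sigma$ with each zero replaced by the corresponding entry
of $\rho$. Call $S\subseteq[n]$ \emph{independent} if the family
$(\m_j)_{j\in S}$ is linearly independent. For such $S$, put
\[
L_S=\{\z\in\R^R: a_j(\z)=0\text{ for all }j\in S\},\qquad
\Sigma(S)=\{\sgn\ba(\z):\z\in L_S\}.
\]
Note that $L_\emptyset=\R^R$, and that $L_S$ is a single point if $|S|=R$.

\begin{lemma}\label{lem:slide}
Let $S$ be independent with $|S|<R$. Choose any $\bv\ne\mathbf 0$ orthogonal to
all $\m_j$ with $j\in S$, and put $\w=(\m_j\cdot\bv)_{j\in[n]}$. Then
$S\cup\{j\}$ is independent whenever $w_j\neq0$, and
\begin{equation}\label{eq:rec}
\Sigma(S)=\bigcup_{j:\,w_j\ne0}
\bigl\{\sigma\circ\sgn(s\w):\ \sigma\in\Sigma(S\cup\{j\}),\ s\in\{-1,0,1\}\bigr\}.
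\end{equation}
\end{lemma}

\begin{proof}
If $w_j\ne0$, then $\m_j$ is not orthogonal to $\bv$, so $S\cup\{j\}$ is
independent. At least one such $j$ exists, because the $\m_j$ span $\R^R$.
Translation along $\bv$ preserves $L_S$, and $\ba(\z+t\bv)=\ba(\z)+t\w$.

Let $\z\in L_S$. Among the ratios $a_j(\z)/w_j$ with $w_j\ne0$, take one of
smallest absolute value, say $t=a_j(\z)/w_j$. Then $\z'=\z-t\bv$ lies in
$L_{S\cup\{j\}}$, and $|tw_k|\le|a_k(\z)|$ for every $k\in[n]$. So if
$a_k(\z')=a_k(\z)-tw_k$ is nonzero, it has the sign of $a_k(\z)$. If it is zero,
then $a_k(\z)=tw_k$. Hence
\[
\sgn\ba(\z)=\sgn\ba(\z')\circ\sgn(t\w),
\]
which belongs to the right-hand side of Eq.~\ref{eq:rec}.

Conversely, if $\z'\in L_{S\cup\{j\}}$ has sign vector $\sigma$, then
$\z'+\delta s\bv\in L_S$ has sign vector $\sigma\circ\sgn(s\w)$ for all
sufficiently small $\delta>0$.
\end{proof}

\subsection{Proof of the proposition}

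\begin{proof}
Compute $\Sigma(\emptyset)$ recursively by Eq.~\ref{eq:rec}. Each call solves one
system of at most $R$ equations, which gives the direction $\bv$ if $|S|<R$ and
the point $L_S$ if $|S|=R$. The recursion has depth $R$ and at most $n$ branches
per call, so it makes at most $1+n+\dots+n^R$ calls. A call with $|S|=R$ returns
one sign vector, so Eq.~\ref{eq:rec} gives $|\Sigma(S)|\le(3n)^{R-|S|}$.

For each $\sigma\in\Sigma(\emptyset)$, put $A=\{j:\sigma_j=+\}$ and solve the $R$
linear equations
\begin{equation}\label{eq:lin}
\z=\sum_{j\in A}\bc_j\,a_j(\z).
\end{equation}
Let $F_A$ be the set of solutions with $a_j(\z)\ge0$ for $j\in A$ and
$a_j(\z)\le0$ for $j\notin A$. Under these inequalities, Eqs.~\ref{eq:fp}
and~\ref{eq:lin} coincide. Every $\z$ satisfies the inequalities that come from
its own sign vector. The union of the sets $\bM F_A$ is therefore exactly the set
of fixed points. We have solved at most
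\[
(1+n+\dots+n^R)+(3n)^R=\mathcal{O}(N^R)
\]
linear systems.
\end{proof}

The full procedure is as follows.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1:} All fixed points, for any $D$ and any thresholds
\begin{tabbing}
\quad\=\quad\=\kill
\textsc{Signs}$(S)$:\\
\>\textbf{if} $|S|=R$: solve $a_j(\z)=0$ $(j\in S)$ and \textbf{return} $\{\sgn\ba(\z)\}$\\
\>solve $\m_j\cdot\bv=0$ $(j\in S)$ for some $\bv\ne\mathbf 0$, and set $\w=(\m_j\cdot\bv)_{j\in[n]}$\\
\>\textbf{return} $\{\sigma\circ\sgn(s\w): w_j\ne0,\ \sigma\in\textsc{Signs}(S\cup\{j\}),\ s\in\{-1,0,1\}\}$\\[4pt]
\textbf{for} $\sigma\in\textsc{Signs}(\emptyset)$:\\
\>solve Eq.~\ref{eq:lin} with $A=\{j:\sigma_j=+\}$ and \textbf{output} $\bM F_A$
\end{tabbing}
\end{minipage}}
\end{center}

At depth $k$ there are at most $n^k$ calls, each writing at most $(3n)^{R-k}$
vectors of length $n$. Setting up Eq.~\ref{eq:lin} and its inequalities takes
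$\mathcal{O}(n)$ operations. The total cost is thus $\mathcal{O}(N^{R+1})$
operations.

\section{Additional details}

Neither of the following additions is needed for Proposition~\ref{prop}.

\subsection{The explicit bound}\label{A:constant}

An independent set has at most $R$ elements and contains at most one threshold
of each unit. There are thus at most $B=\sum_{r=0}^RD^r\binom Nr$ independent
sets. Let $A(\z)=\{j:a_j(\z)>0\}$ be the \emph{activation pattern} of $\z$. The
classical deletion--restriction argument, which also underlies the count in
\cite{pals}, bounds the number of patterns directly.

\begin{lemma}\label{lem:count}
There are at most as many activation patterns as independent sets.
\end{lemma}

\begin{proof}
For $0\le k\le n$ and independent $S\subseteq[n]\setminus[k]$, let $p(S,k)$ count
the sets $A(\z)\cap[k]$ with $\z\in L_S$. Let $q(S,k)$ count the sets
$T\subseteq[k]$ for which $S\cup T$ is independent. Both equal $1$ for $k=0$.

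For $k\ge1$, a set counted by $p(S,k-1)$ has two extensions to $[k]$ only if it
is shared by points $\z,\z'\in L_S$ with $a_k(\z)\le0<a_k(\z')$. In that case
$S\cup\{k\}$ is independent. By convexity, the same set occurs at the point of
the segment $[\z,\z']$ where $a_k=0$. Hence
\[
p(S,k)\le p(S,k-1)+p(S\cup\{k\},k-1),
\]
with the last term omitted if $S\cup\{k\}$ is dependent. Since $q$ satisfies this
recursion with equality, induction gives $p(\emptyset,n)\le q(\emptyset,n)$.
\end{proof}

By Lemma~\ref{lem:slide}, the sets $A$ in Algorithm~1 are exactly the activation
patterns. If each $S$ and each $A$ is processed only once, the algorithm solves
at most $B$ systems to list the patterns and at most $B$ more to find the fixed
points. To leading order in $N$, this total equals the count
$D^R\binom NR+B$ obtained in \cite{pals} for generic networks.

\subsection{Singular systems}

If Eq.~\ref{eq:lin} is singular, $F_A$ is a polyhedron, which may be empty.
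Another $\mathcal{O}(N^R)$ systems suffice to find a point in every nonempty
$F_A$. For each $\sigma\in\Sigma(\emptyset)$, solve Eq.~\ref{eq:lin} for the
positive entries of $\sigma$, within the affine space
$\{\z:a_j(\z)=0\text{ whenever }\sigma_j=0\}$. Keep the solution if it is unique
and has sign vector $\sigma$.

To see that this works, take $\z\in F_A$ for which $\sigma=\sgn\ba(\z)$ has as
many zeros as possible. On the affine space of $\sigma$, the system for $\sigma$
agrees with the system for $A$, so $\z$ solves it. If $\z$ were not the only
solution, that space would contain a line of solutions through $\z$. Sliding
along this line as in Lemma~\ref{lem:slide} would keep every zero, reverse no
sign and create a new zero. The endpoint would lie in $F_A$, contradicting the
choice of $\z$. So $\z$ is among the points kept.

\end{document}
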